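# Karmarkar's algorithm with infinitely many constraints: a barrier function from random ratio tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Powell showed that Karmarkar's algorithm can converge to a wrong point when there are infinitely many linear constraints. He noticed that the obvious repair, a potential function that is unbounded at the boundary, is at odds with homogeneity. We construct a barrier function with both properties by applying the ratio test of the line search to Gaussian random directions. For every closed convex cone in $\mathbb R^r$, $r\ge3$, that has an interior and contains no line, a multiple of this function is a self-concordant barrier with parameter $\nu=O(r^{3/2}\log^2r)$. The parameter is $O(r\log r\log n)$ for $n$ constraints, and a similar bound holds for polynomial families of constraints. Given the optimal value and exact derivatives, Karmarkar's algorithm then converges at the linear rate $e^{-1/(4\nu)}$. Further, each step of a path-following method can be estimated from a single batch of feasibility tests. Thus, with high probability, a linear function can be minimized to accuracy $\varepsilon$ over any convex body between given concentric balls of radii $1$ and $R$ in $O(r^{3/4}\log r\,\log(rR/\varepsilon))$ rounds of polynomially many simultaneous tests. The earlier bounds that are known to us, and that are logarithmic in $1/\varepsilon$, are at least linear in $r$.

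## 1. Introduction

Powell (1989) expressed the algorithm of Karmarkar (1984) in a form that accepts any number of inequality constraints. He applied it to all the tangents of a circle, the sum of logarithms in the potential function becoming an integral, and he proved that it can fail. The integral is bounded at the boundary of the feasible region, and the guaranteed reduction of each iteration is lost. He remarked that restoring the unboundedness would conflict with the homogeneity on which the algorithm depends. Later he found finite versions with $n$ constraints that need about $n/20$ iterations (Powell, 1993). Todd (1994) and Vanderbei (1995) study other interior point methods in the same limit.

We ask whether an interior point method can be made independent of the number of constraints, using only the information that its line search needs anyway. This information is the ratio test, which gives the distance to the boundary along a line.

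Two kinds of partial answer are available. The universal barrier of Nesterov and Nemirovskii (1994) is homogeneous, and its parameter is the number of variables $r$ (Lee and Yue, 2021). The entropic barrier of Bubeck and Eldan (2015) is similar. They show that the conflict is not absolute, but they are integrals over the feasible region or its polar, and they are estimated by long random walks (Abernethy and Hazan, 2016). On the other hand, the barriers of Vaidya (1996) and of Lee and Sidford (2019) need only linear algebra. They require a finite list of constraints, however, and their parameters grow with its length, the latter being $O(r\log^5n)$.

Our construction is closest to that of Lee and Sidford, who choose an ellipsoid by balancing its volume against a sum of powers, with one term for each constraint. We balance the entropy of a Gaussian direction against a moment of its ratio test. The result depends only on the feasible region, and its parameter is $O(r^{3/2}\log^2r)$ for every family of constraints. This way of choosing a Gaussian is a variant of the $\ell$-position of convex geometry (Figiel and Tomczak-Jaegermann, 1979; Dadush and Vempala, 2013), and it resembles variational Gaussian approximation (Opper and Archambeau, 2009). Our contribution is that the optimal value is self-concordant.

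The parameter is larger than that of the universal barrier, but no random walk is needed. This matters when many points can be tested for feasibility at the same time. Nemirovski (1994) asked how many rounds of polynomially many simultaneous queries are required for convex minimization. Cutting plane methods need $O(r\log(r/\varepsilon))$ rounds. For Lipschitz functions on a ball, Gaussian smoothing is better at low accuracy (Duchi, Bartlett and Wainwright, 2012), and Bubeck, Jiang, Lee, Li and Sidford (2019) achieve about $r^{1/3}\varepsilon^{-2/3}$ rounds. They also prove that about $r^{1/2}$ rounds can be necessary. We know of no earlier bound that is sublinear in $r$ when $\varepsilon=1/r$. The new barrier gives $r^{3/4}$ times logarithmic factors.

The barrier is defined in Section 2. Section 3 proves some Gaussian inequalities, the crucial one being Lemma 3. Self-concordance is established in Section 4. Section 5 treats Karmarkar's algorithm and returns to the circle, where one iteration is now enough. The bound on the number of rounds is proved in Section 6, and Section 7 discusses what remains open.

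## 2. The barrier function

We consider the calculation

$$\text{minimize } c^Ty,\quad y\in\mathbb R^r,\quad\text{subject to } z^Ty\ge0\ \ (z\in\mathcal Z)\ \text{ and }\ y_r=1, \tag{2.1}$$

where $\mathcal Z$ is any set of nonzero vectors. Let $K$ be the cone that is defined by the inequalities, and let $K^*$ be its dual cone. We assume throughout that $r\ge3$, that $K$ has an interior, and that $K$ contains no line.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The vector $g\in\mathbb R^r$ is standard Gaussian with density $\gamma$, and $\|Y\|_p=(E|Y|^p)^{1/p}$. The letter $S$ always denotes a symmetric matrix. The letter $C$ and the signs $\lesssim$ and $O(\cdot)$ refer to absolute constants.

For $y\in\operatorname{int}K$ and $d\in\mathbb R^r$, the ratio test provides the number

$$\rho(y,d)=\min\{\tau\ge0\mid \tau y-d\in K\}=\max\Big\{0,\ \sup_{z\in\mathcal Z}\frac{z^Td}{z^Ty}\Big\}, \tag{2.2}$$

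whose reciprocal is the longest feasible step from $y$ along $-d$. It is convex and positively homogeneous in $d$. We set $q=150+2\lceil\log_2r\rceil$ and define

$$\Phi(y,M)=\frac rq\,E\,\rho(y,Mg)^q-\log|\det M|,\qquad F(y)=\min_M\Phi(y,M), \tag{2.3}$$

where $M$ ranges over the nonsingular $r\times r$ matrices. The barrier will be a multiple of $F$.

For $\tau>0$, the inequality $\tau<\rho(y,d)$ means $\tau y-d\notin K$. Hence

$$\frac1q\,E\,\rho(y,Mg)^q=\frac1{|\det M|}\int_0^\infty\!\!\int_{x\notin K}\tau^{q-1}\,\gamma\big(M^{-1}(\tau y-x)\big)\,dx\,d\tau. \tag{2.4}$$

In this integral $|\tau y-x|\ge\tau\operatorname{dist}(y,\partial K)$, so dominated convergence shows that $\Phi$ is infinitely differentiable. It also shows that the derivatives of $\Phi$ at a given point converge when $K$ is approximated by other cones, in the sense of Hausdorff convergence of a bounded cross-section.

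When $y$ and $M$ are fixed, we abbreviate $\rho(y,Mg)$ to $\rho$, we let $a$ be its gradient with respect to $g$, and we put $V=\rho^q/q$. Integration by parts gives

$$\Gamma:=r\,E[\rho^{q-1}a\,g^T]=r\int\gamma\;\nabla^2V, \tag{2.5}$$

where $\nabla^2V$ is the second derivative measure of the convex function $V$. Thus $\Gamma$ is symmetric and positive semidefinite, and $a^Tg=\rho$ implies $\operatorname{tr}\Gamma=rE\rho^q$. The derivative of $\Phi(y,M(I+tS))$ at $t=0$ is $\operatorname{tr}[S(\Gamma-I)]$.

**Lemma 1** The minimum in (2.3) is attained. The optimal $MM^T$ is unique and depends smoothly on $y$, and it gives $\Gamma=I$. The function $F$ is smooth, satisfies $F(\tau y)=F(y)-r\log\tau$, and tends to $+\infty$ at every boundary point of $K$. Moreover, $F(Ay)=F(y)-\log|\det A|$ for every linear automorphism $A$ of $K$.

**Proof** Since $\Phi$ depends on $M$ only through $MM^T$, we may take $M$ to be symmetric and positive definite. Then $\Phi$ has a positive definite second derivative with respect to $M$. Every nonzero $z\in K^*$ satisfies $\rho\ge(z^TMg)_+/z^Ty$, so

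$$E\rho^q\ \ge\ E(g_1)_+^q\,\big(|M^Tz|/z^Ty\big)^q\ \ge\ 2\,\big(|M^Tz|/z^Ty\big)^q. \tag{2.6}$$

Because $K^*$ spans $\mathbb R^r$, the level sets of $\Phi(y,\cdot)$ are compact. Existence and uniqueness follow, and the implicit function theorem gives smoothness.

At the optimum $E\rho^q=1$, so $F(y)=r/q-\log\det M$ and $|M^Tz|\le z^Ty$ for $z\in K^*$. Given $\bar y\in\partial K$, choose a basis $z_1,\dots,z_r$ from $K^*$ with $z_1^T\bar y=0$. Hadamard's inequality bounds $\det M$ by a fixed multiple of $\prod_i z_i^Ty$, which tends to zero as $y\to\bar y$. The two identities follow from $\rho(Ay,Ad)=\rho(y,d)$. □

One number will describe the richness of the constraints, namely the width

$$w=\sup_A\ E\,\sup\big\{v^Tg\ \big|\ |v|\le1,\ v\in\operatorname{span}(Az,Az'),\ z,z'\in\mathcal Z\big\}, \tag{2.7}$$

where $A$ ranges over all $r\times r$ matrices. If there are $n$ constraints, then the inner supremum is the largest of at most $n^2$ Gaussian lengths in two dimensions, so

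$$w^2\lesssim\log n. \tag{2.8}$$

Suppose instead that $\mathcal Z=\{z(t)\mid t\in T\}$, where $T$ is any subset of $\mathbb R^m$ and the components of $z$ are polynomials of degree at most $\delta\ge1$. Then

$$w^2\lesssim m\log(\delta+1). \tag{2.9}$$

Indeed, the vectors $v$ are values of a polynomial map of degree $\delta+1$ in $m'=2m+2$ variables. Warren (1968) proves that $D\ge m'$ real polynomials of this kind take at most $(4e(\delta+1)D/m')^{m'}$ strict sign patterns. Hence the half-spaces $\{g\mid v^Tg>0\}$ have Vapnik–Chervonenkis dimension $D\lesssim m\log(\delta+1)$. By Haussler (1995), at most $e(D+1)(2e/s)^D$ of them can differ pairwise in probability more than $s$. That probability is the angle between the normals divided by $\pi$. Therefore Dudley's entropy integral gives $w\lesssim\sqrt D$.

## 3. Some Gaussian inequalities

We use three standard facts (see Boucheron, Lugosi and Massart, 2013). They are the Poincaré inequality $\operatorname{Var}Y\le E|\nabla Y|^2$, the bound $\|Y-EY\|_p\lesssim L\sqrt p$ for a function with Lipschitz constant $L$, and the bound

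$$\|Q\|_p\lesssim p\,\|S\|_F,\qquad\text{where } Q=g^TSg-\operatorname{tr}S. \tag{3.1}$$

In this section $y$ and $M$ are fixed, and we assume

$$\tfrac12I\preceq\Gamma\preceq2I. \tag{3.2}$$

For vector fields $\zeta(g)$ and functions $Y(g)$, we introduce the seminorms

$$\|\zeta\|_V^2=r\int\gamma\;\zeta^T(\nabla^2V)\,\zeta,\qquad \|Y\|_*^2=r\,E[\rho^{q-2}Y^2], \tag{3.3}$$

with scalar products $\langle\cdot,\cdot\rangle_V$ and $\langle\cdot,\cdot\rangle_*$. A constant field $h$ has $\|h\|_V^2=h^T\Gamma h$. Both terms of

$$\nabla^2V=(q-1)\rho^{q-2}aa^T+\rho^{q-1}\nabla^2\rho \tag{3.4}$$

are positive semidefinite, so

$$(q-1)\,\|a^T\zeta\|_*^2\le\|\zeta\|_V^2. \tag{3.5}$$

We call a function admissible if it is locally Lipschitz, and if it and its gradient grow at most polynomially. For admissible $\Psi$, integration by parts gives

$$\int\Psi\,\gamma\;\Delta V=E\big[\rho^q\,\Psi-\rho^{q-1}a^T\nabla\Psi\big]. \tag{3.6}$$

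**Lemma 2** Condition (3.2) has the following consequences.

(i) $|a|\le1$, $|a|\lesssim q^{-1/2}$ and $\|\rho\|_p\lesssim1+\sqrt{p/q}$.

(ii) Let $\zeta$ be continuous with $|\zeta|^2\le b^2(1+|g|^2)$, let $Y$ be admissible, and put $\sigma=\big\||Y|+|\nabla Y|\big\|_{8q}$. Then $\|Y\zeta\|_V\lesssim\sigma\,(\|\zeta\|_V+b/r)$.

(iii) $|h|/8\le\|\rho h\|_V\lesssim|h|$ for every $h\in\mathbb R^r$.

**Proof** We have $E\rho^q\le2$. Every value $a_0$ of the gradient satisfies $\rho\ge(a_0^Tg)_+$, so $|a_0|^qE(g_1)_+^q\le2$. This gives both bounds on $|a|$, and the Lipschitz bound completes (i).

For (ii), we apply (3.6) to $\Psi=Y^{2q}(1+|g|^2)$. Hölder's inequality, part (i) and $r^2\le2^q$ give

$$r\int\Psi\gamma\,\Delta V\le r\,(2q+2)\,\|1+\rho\|_{4q}^q\;\sigma^{2q}\;\big\|1+|g|^2\big\|_2\le(C\sigma^2)^q.$$

Now $\zeta^T(\nabla^2V)\zeta\le|\zeta|^2\Delta V$. Therefore Hölder's inequality for the measure $r\gamma\,\zeta^T(\nabla^2V)\zeta$ implies

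$$\|Y\zeta\|_V^2\le C\sigma^2\,\|\zeta\|_V^{2-2/q}\,b^{2/q}\le2C\sigma^2\max\{\|\zeta\|_V,\ b/r\}^2.$$

The upper bound of (iii) is the case $Y=\rho$, $\zeta=h$. For the lower bound we put $\Psi=(2-4\rho)_+$ in (3.6), which gives

$$r\int_{\rho\le1/4}\gamma\,\Delta V\le10\,r\,2^{-q}\le\tfrac14.$$

Hence $\|\rho h\|_V^2\ge\frac1{16}\big(h^T\Gamma h-\frac14|h|^2\big)\ge|h|^2/64$. □

If $a$ and $g$ were independent, then the next lemma would follow at once from (3.5). They are strongly dependent, however, because $a$ is the normal of the constraint that $g$ selects. Convexity shows that the contribution from this dependence has one sign, so it can be controlled by its mean.

**Lemma 3** If (3.2) holds, then $\|a^TSg\|_*\le6\,\|S\|_F$ for every $S$.

**Proof** By separating the positive and negative parts of $S$, it is sufficient to obtain the constant 4 for positive semidefinite $S$. After a rotation we have $S=\operatorname{diag}(s_j)$ with $s_1\ge\dots\ge s_r\ge s_{r+1}=0$. Thus $S=\sum_jc_jP_j$, where $c_j=s_j-s_{j+1}\ge0$ and $P_j$ is the projection onto the first $j$ coordinates.

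Let $E_j$ average over these coordinates. We define

$$f=\rho^{q/2},\qquad A_j=\rho^{q/2-1}a^TP_jg,\qquad \eta_j=\frac2q\,(f-E_jf),\qquad D_j=A_j-\eta_j.$$

We have to prove $\|\sum_jc_jA_j\|_2\le4\|S\|_F/\sqrt r$.

The function $f$ is convex, so $f(g')\ge f(g)+\nabla f(g)^T(g'-g)$. We form $g'$ from $g$ by resampling the first $j$ coordinates, and we average over the new sample. The result is $E_jf\ge f-\frac q2A_j$, which is the condition $D_j\ge0$. Moreover, $E[f\eta_j]\ge0$ and $E[fA_j]=\operatorname{tr}(P_j\Gamma)/r$. Hence

$$E[fD_j]\le2j/r. \tag{3.7}$$

The Poincaré inequality in the first $j$ coordinates and expression (3.5) give

$$E\eta_j^2\le E\big[\rho^{q-2}|P_ja|^2\big]\le\frac{2j}{r(q-1)}. \tag{3.8}$$

Let $\rho_j$ be the value of $\rho$ at $P_jg$. Then $a^TP_jg\le\rho_j$, and Jensen's inequality gives $E\rho_j^q\le E\rho^q\le2$. By considering the cases $\rho_j\le2\rho$ and $\rho_j>2\rho$, we find

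$$A_j\le2f+b_j,\qquad\text{where } b_j=2^{1-q/2}\rho_j^{q/2}\ \text{ and }\ Eb_j^2\le2^{3-q}\le1/r.$$

We also know $\eta_j\le A_j\le D_j+|\eta_j|$. It follows that

$$|A_j|\le\mu_j+|\eta_j|+b_j,\qquad\text{where }\mu_j=\min\{D_j,2f\}. \tag{3.9}$$

Condition (3.7) implies $E[\mu_j\mu_l]\le4\min(j,l)/r$. Since $\sum_{j,l}c_jc_l\min(j,l)=\|S\|_F^2$, we deduce $\|\sum c_j\mu_j\|_2\le2\|S\|_F/\sqrt r$. Next,

$$\sum_jc_j\sqrt j\le\sum_js_j/\sqrt j\le\|S\|_F\sqrt{1+\log r}.$$

Therefore (3.8) and $q-1\ge2(1+\log r)$ give $\sum c_j\|\eta_j\|_2\le\|S\|_F/\sqrt r$. Finally, $\sum c_j\|b_j\|_2\le s_1/\sqrt r$. The sum of the three bounds is the required one. □

**Lemma 4** If $\Gamma=I$, then $\|Sg\|_V^2\le\kappa\,\|S\|_F^2$ for every $S$, where

$$\kappa=C\min\{\,q\sqrt r,\ \ q+w^2\,\} \tag{3.10}$$

for an absolute constant $C\ge1$.

**Proof** One integration by parts yields the identity

$$\|Sg\|_V^2=r\,E\big[\rho^{q-1}(a^TSg)\,Q\big]-\operatorname{tr}(S^2\Gamma). \tag{3.11}$$

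By Lemma 3, it is at most $6\|S\|_F\,(rE[\rho^qQ^2])^{1/2}$. Further,

$$E[\rho^qQ^2]\le(E\rho^q)^{1-1/q}\big(E[\rho^qQ^{2q}]\big)^{1/q}\le2\,\|\rho\|_{2q}\|Q\|_{4q}^2\lesssim q^2\|S\|_F^2.$$

This proves the first bound.

A second integration by parts expresses $\|Sg\|_V^2$ and $\Gamma$ as expectations of $V$ times polynomials, so they are continuous when $K$ is approximated. Passing to a subset of $\mathcal Z$ does not increase $w$. Hence it is sufficient to prove the second bound for finite $\mathcal Z$ under condition (3.2).

In this case $\rho=\max_ia_i^Tg$, where $a_0=0$ and the other $a_i$ are multiples of the vectors $M^Tz$. The measure $\nabla^2\rho$ is carried by the walls between the linear pieces. On each wall it is a positive multiple of $vv^T$, for some $v=a_i-a_j$. Let $\omega(g)$ be the largest of the ratios $|v^TSg|/|Sv|$ with $Sv\ne0$. It has Lipschitz constant one and mean at most $w$, and every $v$ satisfies

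$$(v^TSg)^2\le\omega^2|Sv|^2=\sum_l\big(v^T\omega S_l\big)^2,$$

where $S_l$ is the $l$-th column of $S$. Thus equation (3.4), Lemma 3 and Lemma 2(ii) imply

$$\|Sg\|_V^2\le(q-1)\|a^TSg\|_*^2+\sum_l\|\omega S_l\|_V^2\lesssim\big(q+(w+\sqrt q)^2\big)\|S\|_F^2.\qquad\square$$

## 4. Self-concordance

We now vary $y$ and $M$ together, using the notation

$$\Phi_M(h,S)=\Phi\big(y+Mh,\ M(I+S)\big). \tag{4.1}$$

**Lemma 5** Let $M$ be optimal at $y$. For any $h$ and $S$, the function $\psi(t)=\Phi_M(th,tS)$ satisfies

$$\|S\|_F^2\le2\,\psi''(0),\qquad |h|^2\lesssim\kappa\,\psi''(0),\qquad |\psi'''(0)|\lesssim\sqrt{\kappa q}\ \psi''(0)^{3/2}. \tag{4.2}$$

**Proof** A linear change of variables gives $M=I$. We approximate a cross-section of $K$ by convex bodies with smooth boundaries (Schneider, 2014, Section 3.4), keeping $y$ and $M$ fixed. By continuity, it is sufficient to prove (4.2) when $\partial K$ is smooth except at the origin, when (3.2) holds, and when the conclusion of Lemma 4 holds with $2\kappa$ in place of $\kappa$.

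Where $\rho$ is positive, it is now smooth off the line $\mathbb Ry$. Its second derivative matrix $H$ is bounded by a multiple of the reciprocal of the distance to that line. Since $r\ge3$, the matrix $H$ is locally integrable and $\nabla^2V$ has no singular part. These facts justify the differentiations and the integration by parts below. All expectations are restricted to the set where $\rho>0$. We write

$$\xi=Sg-\rho h,\qquad\beta=a^Th,\qquad u=a^T\xi,\qquad N^2=\|\xi\|_V^2+\|S\|_F^2,$$

and we let $\phi(t)=\psi(t)+\log\det(I+tS)$.

*The second derivative.* A positive number $\tau$ equals $\rho(y,d)$ if and only if $\tau y-d\in\partial K$. Therefore $\varrho(t)=\rho(y+th,\,g+tSg)$ satisfies

$$\varrho(t)=\rho\big(y,\ g+tSg-t\varrho(t)h\big).$$

Differentiation gives $\varrho'(0)=u$ and $\varrho''(0)=\xi^TH\xi-2\beta u$. Hence

$$\phi''(0)=rE\big[\rho^{q-1}\xi^TH\xi+(q-1)\rho^{q-2}u^2-2\rho^{q-1}\beta u\big]=\|\xi\|_V^2-2\langle\rho\beta,u\rangle_*. \tag{4.3}$$

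We substitute $\rho\beta=a^TSg-u$, and we apply Lemma 3 and inequality (3.5). Because $q\ge145$, we obtain

$$\psi''(0)\ge N^2-\frac{12\,\|S\|_F\|\xi\|_V}{\sqrt{q-1}}\ge\tfrac12N^2,\qquad\|u\|_*+\|\rho\beta\|_*\lesssim N. \tag{4.4}$$

Lemmas 2(iii) and 4 give

$$|h|\le8\,\|\rho h\|_V\le8\big(\|\xi\|_V+\|Sg\|_V\big)\lesssim\sqrt\kappa\,N. \tag{4.5}$$

The first two assertions are proved.

*The third derivative.* Formula (4.3) has an analogue at each small $t$. In it we replace the variable of integration by

$$g_t=(I+tS)^{-1}(g+t\rho h),$$

the Jacobian being $(1+t\beta)/\det(I+tS)$. This substitution keeps the value of the ratio test and the boundary point $\rho y-g$ fixed. The gradient of the ratio test is the normal at that point, scaled so that its scalar product with $y+th$ is one. Thus it is $a/(1+t\beta)$. By differentiating this vector with respect to $g$, we find that the second derivative matrix becomes

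$$\frac{R_t^THR_t}{1+t\beta},\qquad\text{where } R_t=I-\frac{t\,ha^T}{1+t\beta}=(I+t\,ha^T)^{-1}.$$

We put

$$\xi_t=Sg_t-\rho h,\qquad u_t=\frac{a^T\xi_t}{1+t\beta},\qquad\Lambda_t=\frac{\gamma(g_t)}{\gamma(g)\det(I+tS)}.$$

Since $R_t\xi_t=\xi_t-tu_th$, we have

$$\phi''(t)=rE\Big[\Lambda_t\Big\{\rho^{q-1}(\xi_t-tu_th)^TH(\xi_t-tu_th)+(q-1)\rho^{q-2}(1+t\beta)u_t^2-2\rho^{q-1}\beta u_t\Big\}\Big].$$

At $t=0$ the derivatives of $\xi_t$, $u_t$ and $\Lambda_t$ are $-S\xi$, $\ -a^TS\xi-\beta u$ and

$$X=Q-Y,\qquad\text{where }Y=\rho\,g^Th.$$

It follows that

$$\begin{aligned}\phi'''(0)={}&\langle\xi,\ X\xi-2S\xi\rangle_V+2rE\big[\rho^{q-1}\beta\,(a^TS\xi+\beta u-Xu)\big]\\&-rE\big[2\rho^{q-1}u\,\xi^THh+(q-1)\rho^{q-2}\beta u^2\big].\end{aligned} \tag{4.6}$$

The derivative of $u$ along $h$, with respect to $g$, is $\xi^THh+a^TSh-\beta^2$. Hence the expression in the last brackets of (4.6) equals

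$$h^T\nabla(\rho^{q-1}u^2)-2\rho^{q-1}u\,(a^TSh-\beta^2).$$

The expectation of its first term is $E[(g^Th)\rho^{q-1}u^2]$. The terms in $\beta^2u$ cancel, and we are left with

$$\phi'''(0)=\langle\xi,\ X\xi-2S\xi\rangle_V+2\big\langle\rho\beta,\ a^T(S\xi-X\xi)\big\rangle_*+\big\langle u,\ a^T(2\rho Sh-Y\xi)\big\rangle_*. \tag{4.7}$$

Inequalities (3.5) and (4.4) now imply

$$|\phi'''(0)|\lesssim N\big(\|Q\xi\|_V+\|Y\xi\|_V+\|S^2g\|_V+\|\rho Sh\|_V\big). \tag{4.8}$$

The last two seminorms are $O(\sqrt\kappa\,N^2)$, by Lemma 4, Lemma 2(iii) and (4.5). To the first two we apply Lemma 2(ii) with $\zeta=\xi$ and $b=\|S\|_F+|h|$. Here $b/r\lesssim N$, because $\kappa\lesssim r^2$. The values of $\sigma$ for $Q$ and $Y$ are $O(q\|S\|_F)$ and $O(\sqrt q\,|h|)$, and both are $O(\sqrt{\kappa q}\,N)$, because $\kappa\ge q$. Thus $|\phi'''(0)|\lesssim\sqrt{\kappa q}\,N^3$. The determinant adds at most $2\|S\|_F^3$, so (4.4) completes the proof. □

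A smooth function $B$ on $\operatorname{int}K$ is a logarithmically homogeneous self-concordant barrier with parameter $\nu$ if $\nabla^2B$ is positive definite, $B$ tends to infinity at $\partial K$, and

$$B(\tau y)=B(y)-\nu\log\tau,\qquad\big|\nabla^3B(y)[v,v,v]\big|\le2\big(v^T\nabla^2B(y)\,v\big)^{3/2}.$$

**Theorem 6** Let $K\subset\mathbb R^r$, $r\ge3$, be a closed convex cone that has an interior and contains no line. For every $\lambda\ge C\kappa q$, the function $B=\lambda F$ is a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu=\lambda r$. In particular, one may take

$$\nu=\begin{cases}O(r^{3/2}\log^2r)&\text{for arbitrary constraints,}\\ O(r\log r\,\log n)&\text{for $n$ constraints,}\\ O\big(r\log r\,[\log r+m\log(\delta+1)]\big)&\text{for the polynomial families of (2.9).}\end{cases} \tag{4.9}$$

**Proof** Let $M$ be optimal at $y$, and fix $h$. The minimizer of $\Phi_M(th,\cdot)$ has the form $tS+O(t^2)$. The gradient with respect to the matrix vanishes there, so

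$$\Phi_M(th,tS)-F(y+tMh)=O(t^4).$$

Therefore the first three derivatives of $F$ along $Mh$ are those of $\psi$ in Lemma 5. Inequalities (4.2) give positive definiteness and, after multiplication by $\lambda$, the bound on the third derivative. Lemma 1 supplies the other properties. The values (4.9) follow from (3.10), (2.8), (2.9) and $n\ge r$. □

## 5. Karmarkar's algorithm and the unit circle

Let $\mathcal S=\{x\in\mathbb R^{r-1}\mid(x,1)\in K\}$ be the feasible region of problem (2.1). From now on we assume

$$\{x\mid|x|\le1\}\subset\mathcal S\subset\{x\mid|x|\le R\}, \tag{5.1}$$

and we start at $y^{(1)}=(0,\dots,0,1)$. In this section we also make Karmarkar's assumption that the optimal value is zero, with $c\ne0$. The potential function and the search direction are

$$W(y)=r\log c^Ty+F(y),\qquad e=-[\nabla^2F(y)]^{-1}\nabla W(y). \tag{5.2}$$

This is Powell's form of the algorithm, with $F$ in place of the sum of logarithms. The function $W$ is constant on rays, and neither $\kappa$ nor $\lambda$ has to be known.

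An iteration finds the point where the half-line $\{y+\alpha e\mid\alpha>0\}$ leaves $K$. If the objective function vanishes there, then that point provides a solution. Otherwise the iteration minimizes $W$ on the segment and rescales so that $y_r=1$.

The analysis is the standard one (Nesterov and Nemirovskii, 1994). It uses the norm $\|v\|_y^2=v^T\nabla^2B(y)v$ and two properties of every such barrier:

$$\|v\|_y\le-\nabla B(y)^Tv\qquad(v\in K), \tag{5.3}$$

$$B(y+v)\le B(y)+\nabla B(y)^Tv-\|v\|_y-\log(1-\|v\|_y)\qquad(\|v\|_y<1). \tag{5.4}$$

**Theorem 7** Suppose that (5.1) holds, that the optimal value is zero, and that $F$ and its derivatives are evaluated exactly. For any set of constraints, the algorithm either finds a solution or gives

$$c^Ty^{(k+1)}\le(R+1)\exp\!\big(-k/(4\nu)\big)\,c^Ty^{(1)},\qquad k=1,2,\dots, \tag{5.5}$$

where $\nu$ is any applicable value from (4.9).

**Proof** A solution $y^*$ satisfies $\lambda\nabla W(y)^Ty^*=\nabla B(y)^Ty^*\le-\|y^*\|_y$. Hence $s=\|e\|_y\ge1$. Homogeneity gives $\nabla F(y)^Te=y^T\nabla W(y)=0$. In view of (5.3), neither $e$ nor $-e$ is in $K$, so the half-line leaves $K$ at a nonzero point. If $c^Ty$ is positive there, then $W$ tends to infinity, and the line search is well defined.

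By (5.4) and the concavity of the logarithm, the step $\alpha=1/(1+s)$ reduces $\lambda W$ by at least $s-\log(1+s)>\frac14$. Further, (5.1) implies $(R+1)y^{(1)}-y\in K$ for every feasible $y$. Thus (5.3) gives

$$F(y)\ge F\big((R+1)y^{(1)}\big)=F(y^{(1)})-r\log(R+1).$$

These two bounds imply (5.5). □

In Powell's example $\mathcal S$ is the unit disc and $c=(0,1,1)^T$. Let $J=\operatorname{diag}(-1,-1,1)$. Dilations and Lorentz transformations act transitively on the interior of this cone, so Lemma 1 gives

$$F(y)=-\tfrac32\log y^TJy+\text{constant},\qquad[\nabla^2F(y)]^{-1}=\tfrac23\,yy^T-\tfrac13\,(y^TJy)\,J.$$

Formula (5.2) becomes

$$y+e=\frac{y^TJy}{y_2+y_3}\,(0,-1,1)^T. \tag{5.6}$$

Hence the first iteration reaches the solution $(0,-1)$ from every interior point of the disc.

## 6. Using feasibility tests only

We no longer assume that the optimal value is known or that $F$ is available. The only access to the constraints is a feasibility test, which says whether a given point is in $\mathcal S$. One such test decides membership of $K$. A *round* is a set of tests that are all chosen before any of their answers is seen. We work in real arithmetic, allowing elementary functions and Gaussian and exponential random numbers.

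We measure the distance between $M$ and $M'$ by the Euclidean norm of the logarithms of the singular values of $M^{-1}M'$. It is half the usual Riemannian distance between $MM^T$ and $M'M'^T$ (Bhatia, 2007, Chapter 6). A path with velocity $MS$ has speed $\|S\|_F$.

For $\theta\ge0$, let $M(y,\theta)$ minimize $\Phi(y,M)+\frac12\theta\|M\|_F^2$. Positive values of $\theta$ are needed only at the start. The optimality condition is

$$\Gamma+\theta M^TM=I. \tag{6.1}$$

**Lemma 8** Fix $\ell>0$. Suppose that we have $y\in\operatorname{int}K$ and a matrix $M$ within distance $1/20$ of $M(y,\theta)$. Then one round of $r^{O(\ell+1)}\log(2/\eta)$ tests, and as many operations, provides a matrix within distance $r^{-\ell}$ of $M(y,\theta)$, with probability at least $1-\eta$. If $\theta=0$, it also provides the first and second derivatives of $h\mapsto F(y+Mh)$ at $h=0$, with errors at most $r^{-\ell}$ in norm.

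**Proof** Equation (6.1) gives $E\rho^q\le1$ at $M(y,\theta)$. By Jensen's inequality, increasing a covariance matrix cannot reduce the expectation of a convex function. Hence $E\rho^q\le e^{q/20}$ at $M$. As in Lemma 2(i), we deduce $\|\rho\|_p\lesssim1+\sqrt{p/q}$. We also have $\theta M^TM\preceq2I$.

Let $\tau$ be exponentially distributed with mean one and independent of $g$. By (2.4), the first term of $\Phi_M(h,S)$ is the expectation of

$$r\,e^\tau\tau^{q-1}\ \mathbf 1\{\tau y-Mg\notin K\}\ \frac{\gamma\big((I+S)^{-1}(g+\tau h)\big)}{\gamma(g)\,\det(I+S)}. \tag{6.2}$$

The test in this expression does not depend on $h$ or $S$. Reweighting Gaussian samples to save rounds is a device of Carmon *et al.* (2023), who move the mean.

Let $h=0$ and $\|S\|_F\le1/10$. The fourth moment of the last factor of (6.2) is

$$\prod_j(1+s_j)^{-3}\big(4-3(1+s_j)^2\big)^{-1/2}=\exp\big(O(\|S\|_F^2)\big),$$

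where the $s_j$ are the eigenvalues of $S$. A derivative of order at most three multiplies that factor by a function of size $r^{O(1)}(1+|g|+\tau)^6$. The indicator forces $\tau<\rho$. Therefore Hölder's inequality and the moments of $\rho$ bound the second moment of each such derivative of (6.2) by $C^qr^{O(1)}=r^{O(1)}$.

It follows that the derivatives of $\Phi_M$ of orders one to three are bounded by $r^{O(1)}$ at these points. By taking a median of sample means, each one can be estimated to accuracy $\epsilon'$, with failure probability $\eta'$, from $r^{O(1)}\epsilon'^{-2}\log(2/\eta')$ tests.

On the ball $\|S\|_F\le1/10$, the function $\Phi_M(0,S)+\frac12\theta\|M(I+S)\|_F^2$ has second derivative between $\frac12$ and $r^{O(1)}$ times the identity. The ball contains its minimizer $S^*$. Thus a projected gradient step of suitable length is a contraction with factor $1-r^{-O(1)}$. Polynomially many steps, with polynomially small errors, find $S^*$ to any prescribed inverse polynomial accuracy. Each step uses fresh samples, so its estimates are independent of the current $S$. All the samples can be tested in advance, in one round.

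When $\theta=0$, the required derivatives of $F$ are

$$\nabla_h\Phi_M\qquad\text{and}\qquad\nabla^2_{hh}\Phi_M-\nabla^2_{hS}\Phi_M\,(\nabla^2_{SS}\Phi_M)^{-1}\nabla^2_{Sh}\Phi_M,$$

evaluated at $(0,S^*)$. We estimate them at the calculated $S$, using further samples from the same round. The bounds above show that errors are magnified by at most $r^{O(1)}$. □

**Theorem 9** Let $\mathcal S\subset\mathbb R^{r-1}$, $r\ge3$, be a closed convex set that satisfies (5.1) for a known $R$. Let $c\in\mathbb R^{r-1}$ be a unit vector, and let $0<\varepsilon,\eta<\frac12$. There is an algorithm that, with probability at least $1-\eta$, finds $x\in\mathcal S$ with $c^Tx\le\min_{x'\in\mathcal S}c^Tx'+\varepsilon$ in

$$T=O\big(r^{3/4}\log r\ \log(rR/\varepsilon)\big) \tag{6.3}$$

rounds. Each round requires $r^{O(1)}\log(T/\eta)$ tests and operations. If a smaller value of $\nu$ from (4.9) is known to apply, then $T=O(\sqrt\nu\,\log(rR/\varepsilon))$.

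**Proof** We call Lemma 8 once in each round, with a sufficiently large constant $\ell$ and with failure probability $\eta/T$. We may assume that every call succeeds.

First we find $M(y^{(1)},0)$. Condition (5.1) gives $\rho(y^{(1)},d)\le\sqrt2\,|d|$, and (6.1) gives $M^TM\preceq I/\theta$ at $M(y^{(1)},\theta)$. Hence $\operatorname{tr}\Gamma\le r2^{-q}$ when $\theta=Cr$. In this case (6.1) shows that $\theta^{-1/2}I$ is within distance $1/40$ of $M(y^{(1)},\theta)$.

The vectors $(v/R,1)$ with $|v|\le1$ are in $K^*$, so (2.6) implies $M^TM\preceq9R^2I$ for every $\theta$. The second derivative of the minimized function with respect to $S$ is at least the identity, and the derivative of its gradient with respect to $\theta$ is $M^TM$. Therefore $M(y^{(1)},\theta)$ moves with speed at most

$$\|M^TM\|_F\le\sqrt r\,\min\{1/\theta,\ 9R^2\}.$$

We reduce $\log\theta$ by $1/(40\sqrt r)$ in each round, until $\theta\le1/(360R^2\sqrt r)$, and then we set $\theta=0$. Each change moves the optimal matrix by at most $1/40$, so Lemma 8 remains applicable. This stage takes $O(\sqrt r\log(rR))$ rounds.

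Next we follow the central path of $B=\lambda F$, restricted to $\mathcal S$. For a vector $p$, let $\Delta=\|\nabla B(x)+p\|_x^*$, where the star denotes the dual of the local norm. We use the following facts from Nesterov (2004, Sections 4.1 and 4.2).

- $\|\nabla B(x)\|_x^*\le\sqrt\nu$.
- The local unit ball is in $\mathcal S$, so $\|p\|_x^*\le R|p|$.
- A move of local length $s<1$ changes the local norm by at most the factor $1/(1-s)$.
- A Newton step for $B(x)+p^Tx$ reduces $\Delta<1$ to at most $\Delta^2/(1-\Delta)^2$.
- If $p=tc$ with $t>0$ and $\Delta\le1/10$, then $c^Tx$ is within $2\nu/t$ of its least value.

Suppose $\Delta\le1/10$. Multiplying $p$ by $1\pm1/(10\sqrt\nu+1)$ gives $\Delta\le1/5$, and an exact Newton step then gives $\Delta\le1/16$. An error of local length $1/100$ in the step still leaves $\Delta\le1/10$.

One call of Lemma 8 provides this accuracy. Indeed, in the variables $h$, Lemma 5 bounds the second derivative of $F$ below by a multiple of $1/\kappa$, so errors are magnified only polynomially. The segment between successive points has length at most $1/3$ in the metric $\nabla^2B$. By the first inequality of (4.2) and the proof of Theorem 6, the optimal matrix moves by at most $\frac13\sqrt{2/\lambda}\le1/40$ along this segment. Hence Lemma 8 is applicable at the new point too.

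We begin at $x=0$, with $p$ equal to minus the estimated gradient of $B$. Applying (5.3) to $y^{(1)}\pm(v,0)$ shows that unit vectors have local length at most $\nu$ there, so $|p|\le2\nu^{3/2}$. We shrink $p$ until $|p|\le1/(20R)$. Then we replace it by $c/(20R)$, which leaves $\Delta\le1/5$, and we take one Newton step. Finally we expand $p=tc$ until $t\ge2\nu/\varepsilon$. The number of steps is $O(\sqrt\nu\log(\nu R/\varepsilon))$, and Theorem 6 gives (6.3). □

The theorem includes the minimization of a convex function $f$ with Lipschitz constant one on the unit ball, when only values of $f$ are available. One minimizes $s$ on the set

$$\{(x,s)\mid |x|\le1,\ \ f(x)-f(0)-2\le s\le1\},$$

which satisfies (5.1) with $R=4$. Apart from logarithmic factors, expression (6.3) is below both $r$ and $r^{1/3}\varepsilon^{-2/3}$ whenever $\varepsilon<r^{-5/8}$.

## 7. Discussion

The integral in Powell's potential function gives each constraint a fixed share of a finite total weight. In the function (2.3) the total weight is still finite, which provides homogeneity, but the ratio test decides how it is shared. Repeated constraints receive nothing extra, while a constraint that comes close to $y$ forces the Gaussian to become thin. Thus the unboundedness comes from the determinant.

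The results concern iterations and rounds, and we make no claim of practical efficiency. The constants and the polynomial in Lemma 8 are large, and no numerical experiments have been made. The derivatives are found by sampling, so this method does not evaluate the barrier deterministically or to high precision. Further, a feasibility test is a check of all the constraints at one point, and its cost is not counted.

We do not know whether the exponents $3/2$ and $3/4$ can be reduced. The factor $\sqrt r$ enters at just one place, namely the estimate of expression (3.11), and Lemma 4 shows that it becomes logarithmic for polynomially many constraints. For general convex bodies the number of rounds is now known to lie between about $r^{1/2}$ and $r^{3/4}$. We also leave open whether a barrier with a comparable parameter can be evaluated deterministically from polynomially many ratio tests.
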